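# Wide Deep Equilibrium Models Need Not Be Gaussian Processes: Two Counterexamples to the Exchange of Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Huo, Liu and Gao showed that a deep equilibrium model (DEQ) with Gaussian weights and gain below $1/(2\sqrt2)$ tends to a Gaussian process, and that its depth and width limits commute. Their gain condition guarantees that the equilibrium exists, so one may hope that existence and stability of the equilibrium are all that is needed. We refute this with two examples. In the first, the activation is analytic and increasing, the gain is arbitrarily close to $1$, and the iteration converges to a stable equilibrium. Yet at a critical input scale the wide limit is not Gaussian: it switches between two Gaussian processes according to the sign of a third. The change occurs at depth $n^{1/4}$, where $n$ is the width, and the constant $1$ is sharp for smooth activations. In the second, which holds on an open set of parameters, one stable equilibrium attracts Lebesgue-almost every initial state. From a random initial state, both iterated limits exist and are Gaussian, but their kernels differ. Thus a state that is chaotic and permanent at infinite width is transient at finite width, without any noise.

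## 1 Introduction

A randomly initialized network of fixed depth becomes a Gaussian process as its width grows, and its kernel obeys a recursion over the layers [22]. For a deep equilibrium model [4], which repeats one layer until convergence, it is customary to run this recursion to its limit. Doing so sends the width to infinity first, whereas the model is defined by sending the depth to infinity first.

Gao et al. [8] justify the exchange when the layer is a contraction. At large gain the iteration may fail to converge, and then there is no model to describe. The substantive question is therefore whether their conclusions hold whenever the DEQ exists and is stable.

We show that both conclusions can fail for a stable DEQ, for two different reasons. A fluctuation of order $n^{-1/2}$ is repeated at every layer because the weights are shared, and it can decide which of two macroscopic states is reached. Also, an apparently permanent state can have a tiny exit that almost every orbit eventually finds. The second mechanism requires following a deterministic orbit long after the randomness of the weights is used up. We do this with a volume and convexity argument.

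## 2 Related Works

The kernel limits of nonlinear DEQs in [7, 8, 14] assume a small gain. Agarwala and Schoenholz [1] prove a Gaussian limit for linear DEQs with gain below $1$. For nonlinear DEQs they predict the stability boundary under a freeness assumption, and they leave open whether the limit is a Gaussian process given by a kernel fixed point.

With independent weights in each layer, the two limits may or may not commute [10, 13]. Non-Gaussian effects in that setting are typically governed by the ratio of depth to width [13, 15], and the hidden state has no equilibrium. We know of no earlier example of a convergent DEQ with Gaussian weights whose two limits differ.

Mean-field chaos can coexist with stable equilibria in random recurrent networks [11, 16, 19]. Stern, Sompolinsky and Abbott [19] found in simulations that the chaos then decays after a time exponential in the width. Our second example appears to be the first proof that such a decay occurs for almost every orbit of a large noiseless Gaussian network.

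Several of our tools are borrowed. Gaussian conditioning follows Bolthausen [5], and its combination with uniform concentration over many steps follows Li and Wei [12]. Slow passage through a tangency is classical [17], and Gaussian fluctuations decide a similar passage in iterative decoding [2]. Comparing volume growth with the number of branches is standard for piecewise expanding maps [20], although our maps also have contracting directions. We count branches by deletion and restriction [23].

## 3 Preliminary and Overview of Results

For an input $x\in\mathbb S^{d-1}$, with $d$ fixed, consider
$$u^\ell(x)=Wh^{\ell-1}(x)+Ux,\qquad h^\ell(x)=\phi(u^\ell(x)),\qquad f^\ell(x)=v^Th^\ell(x).$$
The weights are independent, with $W_{ij}\sim\mathcal N(0,\sigma_w^2/n)$, $U_{ij}\sim\mathcal N(0,\tau)$ and $v_i\sim\mathcal N(0,1/n)$. The initial state $h^0\sim\mathcal N(0,s^2I_n)$ is independent of the weights and common to all inputs. The model of [8] is the case $s=0$.

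The DEQ is $f^\infty(x)=v^T\lim_\ell h^\ell(x)$, set to zero if the limit does not exist. The **gain** is $\sigma_w\operatorname{Lip}(\phi)$. Absorbing $\sigma_w$ into $\phi$ and $h^0$ only rescales the output, so we take $\sigma_w=1$. We write $\Rightarrow$ for convergence of finite-dimensional distributions, and "whp" for "with probability tending to one as $n\to\infty$".

Let $\Phi(q,q',c)=\mathbb E\phi(Y)\phi(Y')$, where $(Y,Y')$ is centered Gaussian with variances $q,q'$ and covariance $c$. At fixed depth, $f^\ell\Rightarrow\mathcal{GP}(0,\Sigma^\ell)$, where
$$Q^1(x,x')=s^2+\tau\langle x,x'\rangle,\qquad \Sigma^\ell=\Phi(\bar q_\ell,\bar q_\ell,Q^\ell),\qquad Q^{\ell+1}(x,x')=\Sigma^\ell(x,x')+\tau\langle x,x'\rangle,$$
and $\bar q_\ell=Q^\ell(x,x)$. As in [8], $\Sigma^*$ denotes $\lim_\ell\Sigma^\ell$ for $s=0$. With $Z\sim\mathcal N(0,1)$, put
$$V(q)=\tau+\mathbb E\phi(\sqrt qZ)^2,\qquad \chi(q)=\mathbb E\phi'(\sqrt qZ)^2.$$
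Then $\bar q_{\ell+1}=V(\bar q_\ell)$. The ordered and chaotic phases are $\chi<1$ and $\chi>1$ [18].

Theorem 4.4 of [8] gives $f^\infty\Rightarrow\mathcal{GP}(0,\Sigma^*)$ for gain below $1/(2\sqrt2)$. This suggests a first question.

> *Q1: If the iteration converges to a stable equilibrium, must the wide DEQ be Gaussian?*

**Theorem 3.1 (Informal Version of Theorem 4.1).** *No. There are counterexamples with $h^0=0$, in the ordered phase, with gain arbitrarily close to $1$.*

These examples use one critical value of $\tau$. One might try to rescue the exchange by excluding critical parameters and requiring that the equilibrium not depend on the initial state. The latter property is called path independence [3], and recurrent-depth models use a random $h^0$ to encourage it [9].

> *Q2: If one stable equilibrium attracts almost every initial state, do the limits commute for typical parameters?*

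**Theorem 3.2 (Informal Version of Theorem 4.2).** *No. For an open set of such models, started at a random $h^0$, the two iterated limits are different Gaussian processes.*

## 4 Main Results

### 4.1 A Variance Map with a Tangency

The first example uses
$$\phi(u)=(1-\epsilon/10)\,u-\epsilon\sin u,\tag{1}$$
whose gain is $1+0.9\epsilon$. The following lemma is proven in Appendix B.

**Lemma 4.1.** *For every sufficiently small $\epsilon>0$ there is $\tau>0$ such that:*

1. *$\sup_q\chi(q)<1$ and $V'>0$.*
2. *$V$ has exactly two fixed points, $\tau<q_-<q_+$, and $V(q)<q$ exactly when $q>q_+$.*
3. *$V'\le1$ on $(0,q_-]$, $V'(q_-)=1$, $V''(q_-)>0$ and $V'(q_+)<1$.*

For signs $\sigma,\sigma'\in\{-,+\}$, define $Q_{\sigma\sigma'}(x,x')$ as the solution $c$ of
$$c=\tau\langle x,x'\rangle+\Phi(q_\sigma,q_{\sigma'},c).\tag{2}$$
By Cauchy–Schwarz, the right side preserves the interval $|c|\le\sqrt{q_\sigma q_{\sigma'}}$. Its derivative is $\mathbb E\phi'(Y)\phi'(Y')$, which is at most $\sup\chi<1$ in modulus. So it is a contraction and the solution is unique.

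Put $\Sigma_{\sigma\sigma'}=\Phi(q_\sigma,q_{\sigma'},Q_{\sigma\sigma'})$. Iterating (2) from $\sqrt{q_\sigma q_{\sigma'}}$ shows that this is a positive semidefinite kernel on $\{-,+\}\times\mathbb S^{d-1}$. For $s=0$ we have $\bar q_\ell\uparrow q_-$, so $Q^\ell\to Q_{--}$ and $\Sigma^*=\Sigma_{--}$.

### 4.2 $f^\infty$ as a Non-Gaussian Process

Let $(F_-,F_+)$ be centered jointly Gaussian processes with covariances $\Sigma_{\sigma\sigma'}$. Let $\zeta$ be an independent centered Gaussian process with
$$\mathbb E\,\zeta(x)\zeta(x')=\operatorname{Cov}\big(\phi(Y(x))^2,\phi(Y(x'))^2\big),\qquad Y\sim\mathcal{GP}(0,Q_{--}).$$

**Theorem 4.1.** *Take $\phi$ from (1), $\tau$ from Lemma 4.1, and $h^0=0$. For each fixed $x$, whp $h^\ell(x)$ converges as $\ell\to\infty$ to an exponentially stable equilibrium. Moreover:*

1. *If $L_n\to\infty$ and $L_n/n^{1/4}\to0$, then $f^{L_n}\Rightarrow F_-\sim\mathcal{GP}(0,\Sigma^*)$.*
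2. *If $L_n/n^{1/4}\to\infty$, and in particular for the DEQ ($L_n=\infty$), then*
$$f^{L_n}(x)\Rightarrow F_{\operatorname{sign}\zeta(x)}(x).$$

*Hence the DEQ output at each input tends to the non-Gaussian law*
$$\tfrac12\mathcal N(0,q_--\tau)+\tfrac12\mathcal N(0,q_+-\tau).$$

The proof is in Appendix D. It shows that near $q_-$ the network follows the map $V+\zeta(x)/\sqrt n$. A negative shift creates a stable fixed point close to $q_-$. A positive shift opens a gap, which takes about $n^{1/4}$ steps to cross.

The next statement, a by-product proven in Appendix C, shows that the gain cannot be lowered below $1$.

**Proposition 4.1.** *Let $\phi\in C^2$ have $\sup|\phi'|<1$ and bounded $\phi''$, and let $h^0=0$. Then for each fixed $x$ the iteration converges whp, and $f^\infty\Rightarrow\mathcal{GP}(0,\Sigma^*)$.*

For smooth activations, the constant $1/(2\sqrt2)$ in the Gaussian limit theorem of [8] can therefore be raised to $1$ and no further. This remains true if one also assumes convergence, stability and the ordered phase.

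### 4.3 Two Different Gaussian Limits

The second example adds $m$ teeth of height $A$ to a linear function:
$$\phi(u)=\delta u+\psi(u),\qquad \psi(u)=2A\operatorname{dist}(mu,\mathbb Z)\,\mathbf 1_{[1,2]}(u).\tag{3}$$
It is Lipschitz, has finitely many linear pieces, and does not depend on $n$.

**Theorem 4.2.** *There are $\delta_0,\tau_0,C>0$ and $m\in\mathbb N$ such that the following hold for all $A\in[120,240]$, $\delta\in[\delta_0,2\delta_0]$, $\tau\in(0,\tau_0]$ and $s\in[1,2]$.*

1. *Whp over $(W,U)$, every $x\in\mathbb S^{d-1}$ has an exponentially stable equilibrium $h^*(x)$ such that $h^\ell(x)\to h^*(x)$ for Lebesgue-almost every $h^0\in\mathbb R^n$.*
2. *(Depth first.) If $e^{Cn}\le L_n\le\infty$, then $f^{L_n}\Rightarrow\mathcal{GP}(0,\Sigma^*)$, and $\Sigma^*(x,x)\le1/100$.*
3. *(Width first.) The kernels $\Sigma^\ell$ converge to a kernel $\Sigma^\circ$ with $\Sigma^\circ(x,x)\ge1$.*

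The proof is in Appendix E. The width-first state is chaotic, because the teeth make $\chi$ large. At finite width, we condition on the linear pieces visited so far, which leaves the state uniformly distributed on a convex set. Volume expansion forces this set to meet many pieces at many times. A convex set that meets many pieces contains a point where almost all coordinates of $\psi$ vanish, and all nearby points fall into the equilibrium.

**Remark 4.1.** Part 1 allows other, unstable equilibria. The random start matters in part 3: in this example $h^0=0$ is already close to the equilibrium, and from there the limits commute. For a contraction the choice of $s$ affects neither limit.

## 5 Conclusion and Future Work

Existence and stability of the equilibrium imply neither a Gaussian wide limit nor the exchange of depth and width. Almost-everywhere path independence does not restore the exchange.

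Each example has a restriction. The first needs a critical $\tau$, and the second needs a random start and a large constant gain. We do not know a counterexample with $h^0=0$ on an open set of parameters. We also prove no lower bound matching the depth $e^{Cn}$ in Theorem 4.2.

## References

[1] A. Agarwala and S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. *ICML*, 2022.

[2] A. Amraoui, A. Montanari, T. Richardson and R. Urbanke. Finite-length scaling for iteratively decoded LDPC ensembles. *IEEE Trans. Inf. Theory*, 2009.

[3] C. Anil et al. Path independent equilibrium models can better exploit test-time computation. *NeurIPS*, 2022.

[4] S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

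[6] W. A. Coppel. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, 1955.

[7] Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062.

[8] T. Gao, X. Huo, H. Liu and H. Gao. Wide neural networks as Gaussian processes: Lessons from deep equilibrium models. *NeurIPS*, 2023.

[9] J. Geiping et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. arXiv:2502.05171.

[10] S. Hayou and G. Yang. Width and depth limits commute in residual networks. *ICML*, 2023.

[11] K. Krishnamurthy, T. Can and D. Schwab. Theory of gating in recurrent neural networks. *Phys. Rev. X*, 2022.

[12] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

[13] M. Li, M. Nica and D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

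[14] Z. Ling et al. Deep equilibrium models are almost equivalent to not-so-deep explicit models for high-dimensional Gaussian mixtures. *ICML*, 2024.

[15] M. Nica and J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388.

[16] D. Pazó. Discontinuous transition to chaos in a canonical random neural network. arXiv:2405.14607.

[17] Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.*, 1980.

[18] B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

[19] M. Stern, H. Sompolinsky and L. F. Abbott. Dynamics of random neural networks with bistable units. *Phys. Rev. E*, 2014.

[20] M. Tsujii. Absolutely continuous invariant measures for expanding piecewise linear maps. *Invent. Math.*, 2001.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

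[22] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

[23] T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.*, 1975.

## A Useful Mathematical Results

**Theorem A.1** ([22, Theorem 5.4]). *For Lipschitz $\phi$ and fixed $\ell,x,x'$, we have $\frac1n\langle h^\ell(x),h^\ell(x')\rangle\to\Sigma^\ell(x,x')$ in probability.*

Given the hidden states, the outputs are centered Gaussian with this Gram matrix as covariance. All our limit theorems therefore reduce to limits of Gram matrices.

**Theorem A.2** ([6]). *If a continuous self-map of a compact interval has no orbit of exact period two, then all its orbits converge.*

We use the standard facts that $\|W\|\to2$ and $\frac1n\log|\det W|\to-\frac12$ in probability, and that $\frac1n\mathbb E\operatorname{tr}W^j\to0$ for fixed $j\ge1$. An $n\times k$ standard Gaussian matrix with $k=o(n)$ has norm $(1+o(1))\sqrt n$ whp. The concentration, net and chaining inequalities below are in [21].

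**Lemma A.1.** *Let $G$ be an $n\times k$ standard Gaussian matrix with $k\le n^{1/3}$. Let $\mathbb E_n$ denote the average over its rows $g$, and let $\mathbb E$ inside $\mathbb E_n-\mathbb E$ denote the mean over $g\sim\mathcal N(0,I_k)$. If $\Psi:\mathbb R^3\to\mathbb R$ satisfies $|\Psi(y)-\Psi(y')|\le C(1+\|y\|+\|y'\|)^2\|y-y'\|$, then*
$$\mathbb E\sup_{\|a\|,\|a'\|,\|a''\|\le R}\big|(\mathbb E_n-\mathbb E)\Psi(a\cdot g,a'\cdot g,a''\cdot g)\big|\le C_{R,\Psi}\sqrt{k/n}.$$

*Proof.* We may assume $\Psi(0)=0$. Let $\Lambda=n^{-1/6}\|G\|_{\ell_2\to\ell_6}$. Chevet's inequality gives $\mathbb E\Lambda\le C(1+n^{-1/6}\sqrt k)\le C$, and Gaussian concentration then bounds all moments of $\Lambda$. By Hölder's inequality, the map from $(a,a',a'')$ to $L^2(\mathbb E_n)$ is $C(1+\Lambda)^3$-Lipschitz. Symmetrization and Dudley's inequality on a bounded subset of $\mathbb R^{3k}$ give the claim. ∎

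**Lemma A.2.** *For $j\ge1$ and $\gamma>0$ there is $\alpha(j,\gamma)\in(0,1)$ such that whp every submatrix of $W^j$ with at most $\alpha n$ rows and at most $\alpha n$ columns has norm at most $\gamma$.*

*Proof.* Fix unit vectors $y,z$. On $\{\|W\|\le3\}$, the function $y^TW^jz$ is bounded by $3^j$ and is $j3^{j-1}$-Lipschitz in the Frobenius norm. Extend it to a function $X(W)$ with the same bounds. Conjugation invariance gives $\mathbb EW^j=(\frac1n\mathbb E\operatorname{tr}W^j)I$, so $\mathbb EX\to0$ uniformly in $y,z$. Gaussian concentration gives $\mathbb P(|X|>\gamma/2)\le2e^{-cn}$, with $c=c(j,\gamma)$.

Now take a union bound over the supports and over $\frac14$-nets of their unit spheres. There are at most $(9e/\alpha)^{2\alpha n}$ pairs, which is at most $e^{cn/2}$ for small $\alpha$. ∎

**Lemma A.3.** *The number of regions into which a finite family of hyperplanes cuts an open convex set $P$ is at most the number of subfamilies whose intersection meets $P$. The empty subfamily is included.*

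*Proof.* Use induction on the number of hyperplanes, in all dimensions at once. Adding a hyperplane $\Pi$ increases the count by the number of regions that the others cut in $P\cap\Pi$. By induction, this is at most the number of subfamilies that contain $\Pi$ and whose intersection meets $P$. ∎

## B Proof of Lemma 4.1

Put $\mu=1-\epsilon/10$. Then $\chi\le\mu^2+\epsilon^2<1$ for small $\epsilon$. Direct integration gives $V(q)=q+\tau-\Gamma(q)$, where
$$\Gamma(q)=(1-\mu^2)q+2\mu\epsilon qe^{-q/2}-\tfrac12\epsilon^2(1-e^{-2q}).$$
As $\epsilon\to0$, the function $\Gamma'/(2\epsilon)$ converges to $\frac1{10}+(1-q/2)e^{-q/2}$, uniformly on $[0,\infty)$ and together with its derivative. In particular $V'>0$ for small $\epsilon$.

The limit decreases from $1.1$ to $\frac1{10}-e^{-2}<0$ at $q=4$, and then increases to $\frac1{10}$. So it has exactly two zeros, both simple. For small $\epsilon$, therefore, $\Gamma$ rises from $0$ to a nondegenerate local maximum at some $q_-$, then falls, then rises to infinity. Take $\tau=\Gamma(q_-)$. ∎

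## C From Finite Depth to Equilibrium

In this appendix $h^0=0$, and $\phi'$ and $\phi''$ are bounded. Fix finitely many inputs and put $t_2=\lfloor n^{0.3}\rfloor$.

### C.1 Gaussian coordinates

Let $\xi\sim\mathcal N(0,I_n)$ be independent of the network. Suppose we compute products $Wy_1,Wy_2,\dots$, where each $y_j$ depends only on $U$, $\xi$ and earlier products. Apply Gram–Schmidt to the $y_j$ to get orthonormal vectors $o_j$. If $y_j$ adds no new direction, choose a new $o_j$ by a fixed measurable rule.

Given the past, $W$ is still Gaussian on the orthogonal complement of $o_1,\dots,o_{j-1}$. Hence
$$G=\big[\,U/\sqrt\tau,\ \xi,\ \sqrt nWo_1,\ \sqrt nWo_2,\ \dots\big]$$
has independent standard Gaussian entries. Each $Wy_j$ equals $G$ times a coefficient vector whose first $d+1$ entries vanish. These coefficient vectors have inner products $\langle y_i,y_j\rangle/n$.

We first compute $Wh^t(x)$ for $t=1,\dots,t_2$ and all chosen inputs. This gives $u^t(x)=Ga_t(x)$, where $a_t$ is supported on the first $O(t)$ coordinates, $a_1(x)=(\sqrt\tau x,0)$, and
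$$\langle a_{t+1}(x),a_{t'+1}(x')\rangle=\tau\langle x,x'\rangle+\mathbb E_n\,\phi(a_t(x)\cdot g)\,\phi(a_{t'}(x')\cdot g).\tag{4}$$

Next, for each input put $a=a_{t_2}$ and $J=W\operatorname{diag}\phi'(u^{t_2})$, and compute $J^j\xi=Gz_j$ for $j\le t_2$. Then $\|z_0\|=1$ and $\langle a,z_0\rangle=0$. With $w_t=a_{t+1}-a_t$, we have
$$\|w_{t+1}\|^2=\mathbb E_n\big(\phi(a_{t+1}\cdot g)-\phi(a_t\cdot g)\big)^2,\tag{5}$$
$$\|z_{j+1}\|^2=\mathbb E_n\,\phi'(a\cdot g)^2(z_j\cdot g)^2,\qquad \langle a_{t_2+1},z_{j+1}\rangle=\mathbb E_n(\phi\phi')(a\cdot g)\,(z_j\cdot g).\tag{6}$$
In total $G$ has $O(n^{0.3})$ columns.

### C.2 A convergence criterion

**Lemma C.1.** *Fix $c>0$. Outside an event of probability $o(1)$, the bounds*
$$\|w_{t_2}\|\le n^{-10},\qquad \|z_j\|\le e^{-cjn^{-1/4}}\quad(j\le t_2)$$
*imply that $u^t$ converges to an exponentially stable equilibrium, and that $\|u^t-u^{t_2}\|\le n^{-3}$ for all $t\ge t_2$.*

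*Proof.* Whp $\|W\|\le3$ and $\|G\|\le2\sqrt n$. Since $J$ is independent of $\xi$, we also have $\|J^j\|\le n\|J^j\xi\|$ for all $j\le t_2$, except with probability $O(t_2/n)$. So $\|J^j\|\le2n^{3/2}e^{-cjn^{-1/4}}$ for $j\le t_2$. In particular $\|J^{t_2}\|\le\frac12$, and submultiplicativity gives $\sum_{j\ge0}\|J^j\|\le n^2$.

Define $\|p\|_*=\sum_{j\ge0}\|J^jp\|$. Then $\|p\|\le\|p\|_*\le n^2\|p\|$ and $\|Jp\|_*=\|p\|_*-\|p\|$.

On the $\|\cdot\|_*$-ball of radius $n^{-3}$ about $u^{t_2}$, the derivative of $u\mapsto W\phi(u)+Ux$ is within $Cn^{-3}$ of $J$ in operator norm. It therefore sends $p$ to a vector of $\|\cdot\|_*$-norm at most
$$\|p\|_*-\tfrac12\|p\|\le(1-\tfrac12n^{-2})\|p\|_*.$$
The map moves the center by at most $2n^{5/2}\|w_{t_2}\|\le n^{-6}$. Hence it is a contraction of this ball into itself. ∎

### C.3 Proof of Proposition 4.1

Fix $\theta\in(\sup|\phi'|,1)$. Since $\|G\|=(1+o(1))\sqrt n$ whp, equations (5) and (6) give $\|w_{t+1}\|\le\theta\|w_t\|$ and $\|z_{j+1}\|\le\theta\|z_j\|$. Also $\|w_1\|=O(1)$.

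Lemma C.1 applies, and yields a limit $h^*$ with $\|h^\ell-h^*\|/\sqrt n\le C\theta^\ell+o(1)$. By Theorem A.1, the sequence $\Sigma^\ell$ is Cauchy and $\frac1n\langle h^*(x),h^*(x')\rangle\to\Sigma^*(x,x')$ in probability. ∎

## D Proof of Theorem 4.1

Since $\phi$ is odd, both the network and the claimed limits are odd in $x$. We may thus take the chosen inputs to be distinct up to sign. We use the coordinates of Appendix C, and for each input we write
$$q_t=\|a_t\|^2,\qquad y_t=q_t-q_-,\qquad \Delta_t=q_{t+1}-q_t,\qquad e_t=(\mathbb E_n-\mathbb E)\phi(a_t\cdot g)^2.$$
Coefficient vectors are held fixed inside $\mathbb E$. By (4), $q_{t+1}=V(q_t)+e_t$.

Apply Lemma A.1, with $R^2=q_++1$, to the three functions of $(p_1,p_2,p_3)$
$$\phi(p_1)\phi(p_2),\qquad 2\phi(p_1)\phi'(p_1)p_3,\qquad \phi'(p_1)\phi'(p_2)p_3^2.$$
Markov's inequality at dyadic values of $k$ gives an event of probability at least $1-C/M$ with the following two properties:

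- Deviations involving only the coordinates used up to time $t+1$ are at most $\eta_t=Mt^{2/3}n^{-1/2}$.
- All deviations are at most $\eta=Mn^{-0.3}$.

We work on this event, with $n$ large depending on $M$, and let $M\to\infty$ at the end. Constants in D.1–D.3 do not depend on $M$. Since $V$ is increasing and $V(R^2)<R^2$, induction gives $\tau\le q_t\le R^2$ and $|e_t|\le\eta_t$.

### D.1 Increments are controlled by the change in variance

If $\|a\|^2=\|a'\|^2=q$, the Hermite expansion and the inequality $1-\rho^k\le k(1-\rho)$ give
$$\mathbb E\big(\phi(a\cdot g)-\phi(a'\cdot g)\big)^2\le\chi(q)\|a-a'\|^2.$$
For unequal norms, first rescale $a'$ to the norm of $a$. This adds at most $2\operatorname{Lip}(\phi)\big|\|a\|-\|a'\|\big|$ to the bound on the $L^2$ distance.

Writing the square in (5) as a double integral of derivatives shows that its deviation is at most $\eta\|w_t\|^2$. Similarly, $e_{t+1}-e_t$ is an integral of deviations of the second test function. Hence, for a fixed $\theta<1$ and some $\tilde q_t$ between $q_t$ and $q_{t+1}$,
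$$\|w_{t+1}\|\le\theta\|w_t\|+C_0|\Delta_t|,\qquad \Delta_{t+1}=V'(\tilde q_t)\Delta_t+e_{t+1}-e_t,\qquad |e_{t+1}-e_t|\le\eta_t\|w_t\|.\tag{7}$$

Choose $I=[q_--r,q_-+r]\subset(\tau,q_+)$ on which $V'\ge(1+\theta)/2$ and $V''>0$. For $q_t\in I$,
$$\Delta_t=\varrho(y_t)+e_t,\qquad\text{where }\ cy^2\le\varrho(y):=V(q_-+y)-q_--y\le Cy^2.$$
The same quadratic bounds give $c/t\le q_--\bar q_t\le C/t$.

Fix $t_0$ with $\bar q_{t_0}$ in the interior of $I$. We claim that, for a constant $K$,
$$\Delta_t>0\ \text{ and }\ \|w_t\|\le K\Delta_t\qquad\text{as long as }q_{t_0},\dots,q_t\in I.\tag{8}$$
At $t_0$ this holds for all large $K$, since $\Delta_{t_0}\to\bar q_{t_0+1}-\bar q_{t_0}>0$. Take also $K>4C_0/(1-\theta)$. Then (7) gives
$$\Delta_{t+1}\ge\big(\tfrac{1+\theta}2-K\eta\big)\Delta_t,\qquad \|w_{t+1}\|\le(\theta K+C_0)\Delta_t\le K\Delta_{t+1},$$
which proves the claim by induction.

### D.2 The fluctuation settles to a constant

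Let $t_1=\lfloor n^{0.24}\rfloor$. We show by induction that, for $t\le t_1$,
$$|e_t|\le n^{-0.49},\qquad |q_t-\bar q_t|\le2tn^{-0.49}.\tag{9}$$
Suppose this holds up to $t<t_1$. Then $q_t$ and $\bar q_t$ are below $q_-+2n^{-1/4}$, where $0<V'\le1+Cn^{-1/4}$. Their distance therefore grows by at most $2Cn^{-1/2}+n^{-0.49}\le2n^{-0.49}$. This gives the second bound at $t+1$.

The first bound is clear up to time $t_0$. For $t_0\le j\le t$, (9) gives $q_j\in I$ and $|y_j|\le C/j$, and hence $\Delta_j\le C/j^2$. By (7) and (8), for $t_0\le T\le t$,
$$|e_{t+1}-e_T|\le K\sum_{j=T}^t\eta_j\Delta_j\le CMT^{-1/3}n^{-1/2}.\tag{10}$$
Taking $T=t_0$ closes the induction. From (9) we also obtain $-Cn^{-0.24}\le y_{t_1}<0$.

### D.3 The limiting fluctuation is Gaussian

Put $\zeta_n(x)=\sqrt n\,e_{t_1}(x)$. We prove that $\zeta_n\Rightarrow\zeta$.

First, for fixed $T$, the vectors $a_t(x)$ with $t\le T$ converge in probability to deterministic vectors $\bar a_t(x)$ that are nonzero and distinct up to sign. This is clear for $T=1$. Suppose it holds for $T$. Then the functions $\phi(\bar a_t(x)\cdot g)$ are linearly independent. Indeed, in a linear relation the linear part is bounded and so vanishes, and sines whose frequencies are distinct up to sign are independent.

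The Gram matrix of the vectors $h^t(x)/\sqrt n$ therefore has a nonsingular limit, and its Cholesky factor converges to one with positive diagonal. The rows of this factor are the last coordinates of the vectors $a_{t+1}(x)$. This proves the assertion for $T+1$.

The gradient bound used in (7) now lets us replace $a_T$ by $\bar a_T$ in $\sqrt n\,e_T$, with error at most $MT^{2/3}\|a_T-\bar a_T\|\to0$. By the central limit theorem, $\sqrt n\,e_T$ tends to a centered Gaussian vector with covariances $\operatorname{Cov}(\phi(Y(x))^2,\phi(Y(x'))^2)$, where $Y\sim\mathcal{GP}(0,Q^T)$. Letting $T\to\infty$ and using (10) gives $\zeta_n\Rightarrow\zeta$.

Since $\zeta(x)$ has positive variance, we may assume from now on that $1/M\le|\zeta_n(x)|\le CM$ for all chosen inputs. Constants may now depend on $M$.

### D.4 Its sign selects the variance

For $t_1\le t\le t_2$, as long as the orbit has stayed in $I$, (7) and (8) give
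$$|e_t-e_{t_1}|\le K\eta(y_t-y_{t_1})\le Cn^{-0.3}(|y_t|+n^{-0.24})=o(y_t^2+n^{-1/2}).$$
Thus, uniformly in $t$,
$$0<\Delta_t=\varrho(y_t)+\zeta_nn^{-1/2}+o(y_t^2+n^{-1/2}).\tag{11}$$

**Case $\zeta_n<0$.** Here $0<\Delta_t\le Cy_t^2-cn^{-1/2}$, so $|y_t|\ge cn^{-1/4}$. Also, $y_t\in[y_{t_1},0)$ implies $y_{t+1}\le y_t+Cy_t^2<0$. Hence
$$-Cn^{-0.24}\le y_t\le-cn^{-1/4}\qquad(t_1\le t\le t_2).$$

**Case $\zeta_n>0$.** Here $\Delta_t$ is comparable to $y_t^2+n^{-1/2}$. The first positive value of $y_t$ is $O(n^{-1/2})$, and at least $cn^{1/4}$ further steps are needed to exceed $n^{-1/4}$.

In the other direction, crossing $|y|\le n^{-1/4}$ takes $O(n^{1/4})$ steps. Crossing a range $2^j\le n^{1/4}|y|\le2^{j+1}$ takes $O(1+2^{-j}n^{1/4})$ steps. So the orbit leaves $I$ on the right at a time $t_e=O(n^{1/4})$.

By Lemma 4.1, $V$ maps $[q_-+r,R^2]$ into its interior, and on this interval $|V(q)-q_+|\le\theta_1|q-q_+|$ for some $\theta_1<1$. Therefore
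$$|q_t-q_+|\le C\theta_1^{\,t-t_e}+C\eta\qquad(t_e\le t\le t_2).$$

### D.5 Convergence to an equilibrium

In both cases, the values $q_t$ for $t_2/2\le t\le t_2$ lie in an interval on which $0<V'\le1-cn^{-1/4}$. By (7), during this period the pair $(X,Y)=(\|w_t\|,|\Delta_t|)$ and its successor $(X',Y')$ satisfy
$$X'\le\theta X+CY,\qquad Y'\le(1-cn^{-1/4})Y+C\eta X.\tag{12}$$
Take $\beta=n^{-0.27}$, so that $\eta\ll\beta\ll n^{-1/4}$. Under (12), the quantity $Y+\beta X$ contracts by the factor $1-\frac c2n^{-1/4}$ at each step. Hence $\|w_{t_2}\|\le n^{-10}$.

For $a=a_{t_2}$ and $q=\|a\|^2$, splitting a vector $z$ along and orthogonally to $a$ gives
$$\mathbb E\,\phi'(a\cdot g)^2(z\cdot g)^2\le\chi(q)\|z\|^2+C\langle a,z\rangle^2,\qquad \mathbb E(\phi\phi')(a\cdot g)(z\cdot g)=V'(q)\langle a,z\rangle.$$
By (6) and the bound on $w_{t_2}$, the pair $(\|z_j\|,|\langle a,z_j\rangle|)$ also satisfies (12). It starts at $(1,0)$, so $\|z_j\|\le(1-\frac c2n^{-1/4})^j$. Lemma C.1 now gives convergence to an exponentially stable equilibrium.

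### D.6 The output law

By Lemma C.1, replacing $L_n$ with $L=\min(L_n,t_2)$ changes the Gram matrix by $o(1)$. By D.2 and D.4, uniformly for $L/2\le t\le L$,
$$q_t(x)=q_{\sigma(x)}+o(1),$$
where $\sigma(x)=-$ in part 1 of the theorem and $\sigma(x)=\operatorname{sign}\zeta_n(x)$ in part 2.

By (4) and the uniform continuity of $\Phi$, the overlaps $\langle a_t(x),a_t(x')\rangle$ follow the contraction (2), with errors $o(1)$, throughout this window. The length of the window diverges, so
$$\tfrac1n\langle h^L(x),h^L(x')\rangle=\Sigma_{\sigma(x)\sigma(x')}(x,x')+o(1).$$
Conditioning on the hidden states and using $\zeta_n\Rightarrow\zeta$ proves both parts. ∎

## E Proof of Theorem 4.2

In this appendix $|u|=\|u\|/\sqrt n$ for vectors, $b=Ux$, and
$$F(u)=\delta Wu+W\psi(u)+b,$$
so that $u^{t+1}=F(u^t)$. We choose the constants in the following order.

- Put $H=240$ and $R=4H$. Take $\alpha=\alpha(1,\frac1{4H})$ from Lemma A.2, and put $r=\sqrt\alpha/(10H)$.
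- Choose $\nu\in(0,1)$ with $3(H\sqrt{2\nu}+\nu)\le r/4$.
- Put $\delta_0=r/(24R)$, $K=48/\delta_0$ and $m=\lceil K^{4/\nu}\rceil$. Then $0\le\psi\le H$ and $\operatorname{Lip}(\psi)\le\lambda:=2Hm$.
- Choose $\tau_0$ so that $100H\sqrt{\tau_0}\le r$ and whp
$$\lambda\sum_{j\ge1}2^j(2\delta_0)^{j-1}\gamma_j\le\tfrac12,\tag{13}$$
where $\gamma_j$ is the largest norm of a submatrix of $W^j$ with at most $200\tau_0n$ rows and columns.

The last choice is possible because $\gamma_j\le3^j$ controls the tail of the series, and Lemma A.2 controls the finitely many other terms.

We fix $(W,U)$ satisfying (13), $\|W\|\le3$, $|\det W|\ge2^{-n}$ and $\|U\|\le2\sqrt{\tau n}$. These conditions hold whp, and they give $|b|\le2\sqrt\tau\le r/2$ for every $x$.

### E.1 A trapping region

Let $S(u)=\{i:u_i>1\}$ and $\pi(u)=\sqrt{\#S(u)/n}$. Then $\pi(u)\le|u|$, and $\psi(u)$ is supported on $S(u)$ with $|\psi(u)|\le H\pi(u)$. Define
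$$N(u)=\pi(u)+\frac{|u|}{12H},\qquad \mathcal T=\{u:N(u)\le2r\}.$$
The set $\mathcal T$ is closed and contains the ball $|u|\le r$.

Let $u\in\mathcal T$ and $u'=F(u)$. Then
$$|u'|\le3\delta|u|+3H\pi(u)+|b|\le\sqrt\alpha.$$
So both $S(u)$ and $S(u')$ have at most $\alpha n$ elements. Restricting $u'$ to $S(u')$ and using the choice of $\alpha$ gives
$$\pi(u')\le3\delta|u|+\tfrac14\pi(u)+|b|.$$
Since $6\delta\le1/(24H)$, the two bounds combine to
$$N(u')\le\tfrac12N(u)+2|b|.\tag{14}$$
Thus $\mathcal T$ is invariant, and $\pi\le10\sqrt\tau$ after a number of steps that does not depend on $n$.

Consider two orbits $u_t,u_t'$ from that time on. Put $z_t=u_t-u'_t$ and $p_t=\psi(u_t)-\psi(u'_t)$. Then
$$z_t=(\delta W)^tz_0+\sum_{j=1}^t\delta^{j-1}W^jp_{t-j}.$$
Each $p_t$ is supported on at most $200\tau n$ coordinates, so
$$|p_t|\le\lambda2^{-t}|z_0|+\lambda\sum_{j=1}^t\delta^{j-1}\gamma_j|p_{t-j}|.$$
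By (13) and induction, $|p_t|\le2\lambda2^{-t}|z_0|$. Substituting this into the formula for $z_t$ gives
$$|F^t(u)-F^t(u')|\le C2^{-t}|u-u'|\qquad(u,u'\in\mathcal T),\tag{15}$$
with $C$ independent of $n$.

All orbits in $\mathcal T$ therefore converge to one fixed point $u^*$. By (14), $N(u^*)\le8\sqrt\tau$, so $|u^*|<r$. Hence $u^*$ lies in the interior of $\mathcal T$ and is exponentially stable. Also, $h^*=\phi(u^*)$ satisfies $|h^*|\le8H\sqrt\tau\le1/10$.

The orbit of $h^0=0$ starts at $u^1=b\in\mathcal T$. So (15) and Theorem A.1 show that $\Sigma^*$ exists, that $\Sigma^*(x,x)\le1/100$, and that
$$\tfrac1n\langle h^*(x),h^*(x')\rangle\to\Sigma^*(x,x')\quad\text{in probability}.\tag{16}$$

### E.2 A dichotomy for convex sets

Since $|F(u)|\le3\delta|u|+3H+1$, the ball $B=\{|u|<R\}$ is invariant and every orbit enters it.

Cut each tooth into four intervals, at its peak and at the two points where $\psi=\nu$. Together with $(-\infty,1)$ and $(2,\infty)$, this gives $4m+2$ open intervals. A **cell** is a product of $n$ of them. The cells cover $\mathbb R^n$ up to a null set.

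On a cell $\Omega$ with $k$ coordinates in $(1,2)$, the map $F$ is affine, and its absolute Jacobian determinant satisfies
$$\operatorname{Jac}(\Omega)\ge(\delta_0/2)^nm^k.\tag{17}$$
In particular, preimages of null sets under $F$ are null.

Call a cell **quiet** if $\psi(u_i)>\nu$ on it for at most $2\nu n$ indices $i$. If $u\in B$ lies in a quiet cell, then
$$|F(u)|\le3\delta R+3(H\sqrt{2\nu}+\nu)+|b|\le r,$$
so $F(u)\in\mathcal T$.

Call a nonempty open convex set $P\subset B$ **leaky** if it contains a point $u^\circ$ with $\psi(u_i^\circ)\ne0$ for at most $\nu n$ indices. Put
$$\omega(P)=\sum_{\Omega:\,\Omega\cap P\ne\emptyset}\frac1{\operatorname{Jac}(\Omega)},\qquad \kappa=\frac{\nu^{3/2}}{2R\lambda}.$$

**Lemma E.1.** *For every nonempty open convex $P\subset B$:*

1. *$\omega(P)\le K^n$.*
2. *If $P$ is not leaky, then $\omega(P)\le K^{-3n}$.*
3. *If $P$ is leaky, then quiet cells cover a fraction at least $\kappa^n$ of its volume.*

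*Proof.* Divide space into $3^n$ zones, according to whether each coordinate is in $(-\infty,1)$, $(1,2)$ or $(2,\infty)$. A zone with $k$ middle coordinates contains $(4m)^k$ cells. With (17), this gives part 1.

For part 2, fix such a zone $\mathcal Z$. Cut the open convex set $P\cap\mathcal Z$ by the hyperplanes $u_i=1+j/m$, where $i$ is a middle coordinate and $1\le j<m$. On each of them $\psi(u_i)=0$.

A subfamily with a common point in $P\cap\mathcal Z$ uses distinct coordinates. Since $P$ is not leaky, it has fewer than $k-\nu n$ members. There are at most $2^km^{k-\nu n}$ such subfamilies. By Lemma A.3, $P\cap\mathcal Z$ meets at most this many products of teeth, and each product contains $4^k$ cells. Summing over zones,
$$\omega(P)\le3^n\,8^n\,(2/\delta_0)^n\,m^{-\nu n}=K^nm^{-\nu n}\le K^{-3n}.$$

For part 3, the set $u^\circ+\kappa(P-u^\circ)$ lies in $P$ by convexity, and has relative volume $\kappa^n$. Each of its points $u$ satisfies $|\psi(u)-\psi(u^\circ)|\le2\kappa R\lambda=\nu^{3/2}$. So at most $\nu n$ of the coordinates with $\psi(u_i^\circ)=0$ have $\psi(u_i)>\nu$. Every cell that meets this set is therefore quiet. ∎

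### E.3 Almost every orbit is trapped

Let $u^1$ be uniform on $B$, and let $\Omega_t$ be the cell containing $u^t$. Define $P_1=B$ and $P_{t+1}=F(P_t\cap\Omega_t)$. Since $F$ is affine and injective on each cell, $P_t$ is an open convex subset of $B$. Conditionally on $\mathcal F_t=\sigma(\Omega_1,\dots,\Omega_{t-1})$, the point $u^t$ is uniform on $P_t$. Hence
$$\mathbb E\Big[\frac1{\operatorname{vol}P_{t+1}}\,\Big|\,\mathcal F_t\Big]=\sum_{\Omega:\,\Omega\cap P_t\ne\emptyset}\frac{\operatorname{vol}(P_t\cap\Omega)}{\operatorname{vol}P_t}\cdot\frac1{\operatorname{Jac}(\Omega)\operatorname{vol}(P_t\cap\Omega)}=\frac{\omega(P_t)}{\operatorname{vol}P_t}.$$
It follows that
$$M_T=\frac{\operatorname{vol}B}{\operatorname{vol}P_{T+1}}\prod_{t=1}^T\frac1{\omega(P_t)}$$
is a martingale with mean one. Its first factor is at least one.

Let $k_T$ be the number of leaky sets among $P_1,\dots,P_T$. If $k_T<T/2$, parts 1 and 2 of Lemma E.1 give $M_T\ge K^{nT}$. By Markov's inequality, this has probability at most $K^{-nT}$.

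By part 3 of the lemma,
$$(1-\kappa^n)^{-k_T}\,\mathbf 1\{\text{none of }\Omega_1,\dots,\Omega_T\text{ is quiet}\}$$
is a supermartingale starting at one. Combining the two bounds,
$$\mathbb P(u^{T+1}\notin\mathcal T)\le K^{-nT}+e^{-\kappa^nT/2}.\tag{18}$$

Letting $T\to\infty$ shows that almost every point of $B$ enters $\mathcal T$. Every orbit enters $B$, preimages of null sets are null, and $h^0\mapsto Wh^0+b$ is an affine bijection. This proves part 1 of the theorem.

Now let $h^0\sim\mathcal N(0,s^2I_n)$. Then $u^1\in B$ whp, and the density of $u^1$ is at most $(2\pi)^{-n/2}2^n\le1$. Also $\operatorname{vol}B\le(2\pi eR^2)^{n/2}$. For $T=\lceil\kappa^{-2n}\rceil$, the right side of (18) times $\operatorname{vol}B$ tends to zero, so $u^{T+1}\in\mathcal T$ whp. By (15), $|h^L-h^*|\to0$ in probability, uniformly for $L\ge2T$. With (16), this proves part 2.

### E.4 The width-first limit

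For $1\le q\le4A^2$, the density of $\mathcal N(0,q)$ on $[1,2]$ is at least $e^{-2}/(2A\sqrt{2\pi})\ge1/(40A)$. On that interval $\phi\ge\psi\ge0$, with $\int\psi^2=A^2/3$ and $\int\psi=A/2$. Therefore
$$\mathbb E\phi(\sqrt qZ)^2\ge A/120\ge1,\qquad \mathbb E\phi(\sqrt qZ)=\mathbb E\psi(\sqrt qZ)\ge1/80.\tag{19}$$
The same density bound gives $\chi(q)>1$. Also $V(q)\le\tau+(2A\delta+A)^2\le4A^2$. So $V$ preserves $[1,4A^2]$, which contains $\bar q_1=s^2+\tau$.

The function
$$\sqrt q\,V(q)=\tau\sqrt q+(2\pi)^{-1/2}\int\phi(u)^2e^{-u^2/(2q)}\,du$$
is strictly increasing. A two-cycle $p<q$ would give $\sqrt p\,q<\sqrt q\,p$, which is false. By Theorem A.2, $\bar q_\ell$ converges. Hence $\Sigma^\ell(x,x)$ converges, and by (19) its limit is at least $1$.

For $x\ne x'$, the correlations $\rho_\ell=Q^\ell(x,x')/\bar q_\ell$ start in $[0,1]$ and satisfy $\rho_{\ell+1}=g_\ell(\rho_\ell)$, where
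$$g_\ell(\rho)=\frac{\tau\langle x,x'\rangle+\Phi(\bar q_\ell,\bar q_\ell,\rho\bar q_\ell)}{\bar q_{\ell+1}}.$$
By the Hermite expansion, $g_\ell$ is nondecreasing and convex on $[0,1]$. By (19) and $\tau<80^{-2}$, it maps $[0,1]$ into itself.

The functions $g_\ell$ converge uniformly to a nondecreasing convex $g$ with $g(0)>0$ and $g(1)<1$. So $g(\rho)-\rho$ has a single zero $\rho_*$, and is positive before it and negative after it. Monotonicity gives $\limsup\rho_\ell\le g(\limsup\rho_\ell)$ and $\liminf\rho_\ell\ge g(\liminf\rho_\ell)$. Hence $\rho_\ell\to\rho_*$, and $\Sigma^\ell(x,x')$ converges. This proves part 3. ∎
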